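\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm,marginparwidth=1.75cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rH}{\mathcal{H}}

\title{A Short Proof of Achievability for Heterogeneous Hypergraph Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Morgan and Guo: under their condition on the densities, the maximal cliques of size $d_j$ in the projection of a heterogeneous random hypergraph recover the hyperedges of degree $d_j$ with vanishing relative error. The original proof solves an optimization problem over clique covers by a convex relaxation and an induction. We dispense with that problem. A single application of Markov's inequality, to an exponential of the number of covered edges, controls both false positives and false negatives.
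\end{abstract}

\section{Introduction}

Network data often records only which pairs of individuals have interacted, even when the interactions took place in groups. Hyperedge recovery asks whether the groups can be inferred from these pairs.

For random $d$-uniform hypergraphs, Bresler, Guo and Polyanskiy \cite{BGP24} began the theoretical study of this question. Together with Yao \cite{BGPY25}, they showed that when the average vertex degree is of order $n^\delta$, the threshold for recovering almost all hyperedges is $\delta=\frac{d-1}{d+1}$, and they proposed noisy and non-uniform versions of the problem. Gong, Li and Xu \cite{GLX25} found the thresholds for the noisy version. Morgan and Guo \cite{MG26} then proved an achievability theorem for the non-uniform version, which is the subject of this paper.

The usual way to estimate subgraph probabilities in such models is to sum over \emph{clique covers}, that is, over the patterns in which hyperedges can jointly produce the subgraph. The method goes back to work on random intersection graphs \cite{KSS99}; see \cite{RS26} for a recent treatment and \cite{DHP17} for related results on non-uniform hypergraphs. It leaves the task of finding the most likely cover. In \cite{MG26}, which extends and streamlines a lemma of \cite{BGP24}, this task is the main difficulty. We show that it can be avoided. The model is that of \cite{MG26}.

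\begin{definition}[Heterogeneous Random Hypergraph]\label{def:model}
Fix integers $2\le d_1<\dots<d_k$ and numbers $\delta_1,\dots,\delta_k\in(0,1)$. The random hypergraph $\rH$ on $[n]$ contains each set of size $d_i$ with probability $p_i=n^{1-d_i+\delta_i+o(1)}$, and all of these choices are mutually independent. The size of a hyperedge is called its \emph{degree}, and $\rH_i$ is the set of hyperedges of degree $d_i$. The \emph{projected graph} $\psi$ joins two vertices exactly when some hyperedge contains both.
\end{definition}

An estimator $\widehat{\rH}_j$ of $\rH_j$ sees only $\psi$. It succeeds if its expected number of mistakes is negligible compared with $\E[|\rH_j|]$.

\subsection{Results}

A clique is \emph{maximal} if no larger clique contains it. The estimator of \cite{MG26} is the following.

\begin{algorithm}[H]
\caption{Maximal Clique Estimation}\label{alg:main}
\begin{algorithmic}
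\State Output $\widehat{\rH}_j=\{S\subset[n] : |S|=d_j \text{ and } S \text{ is a maximal clique of } \psi\}$.
\end{algorithmic}
\end{algorithm}

We reprove its guarantee at full strength.

\begin{theorem}[{\cite[Theorem 1.1]{MG26}}]\label{thm:main}
In the model of Definition~\ref{def:model}, let $j$ be an index with $d_j\ge3$ and
\begin{equation}\label{eqn:condition}
\delta^*\triangleq\max\{\delta_1,\dots,\delta_k\}<\frac{d_j-2}{d_j}+\frac{2\delta_j}{d_j(d_j-1)}.
\end{equation}
Then the output of Algorithm~\ref{alg:main} satisfies
\[
\E\left[\left|\rH_j\triangle\widehat{\rH}_j\right|\right]=o(1)\,\E\left[\left|\rH_j\right|\right].
\]
\end{theorem}

The idea is to choose a number $q$ such that every hyperedge involved in a mistake costs a factor of $q$ in probability for each relevant edge it covers. Covering $m$ edges then has probability $O(q^m)$, however the hyperedges fit together. It suffices to take $q$ to be roughly the edge density of $\psi$, raised to $n^{-2/d_j}$ if it is smaller than that.

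We keep from \cite{MG26} the reduction of false positives to cliques and of false negatives to stars, as well as the grouping of hyperedges by their intersection with a fixed vertex set. What we replace is the formula for subgraph probabilities and the two optimizations over covers \cite[Theorem 5.3, Lemmas 6.1 and 6.2]{MG26}. Our tools are classical: the exponential moment method \cite{Che52}, and the fact that the $2$-density $(\binom s2-1)/(s-2)$ of an $s$-clique, a parameter familiar from random Ramsey theory \cite{RR95}, increases with $s$. The contribution here is the choice of $q$ and the observation that, with this choice, these two tools are enough.

\section{Notation}

Fix $j$ as in Theorem~\ref{thm:main}, and write $d=d_j$ and $p=p_j$. For $h\subset[n]$, let $\pi_h=\P(h\in\rH)$; this is zero unless $|h|$ is one of the $d_i$. We write $\binom V2$ for the set of pairs in $V$, and $\subset$ allows equality. Define
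\begin{equation}\label{eqn:q}
\lambda\triangleq\sum_{i=1}^k n^{d_i-2}p_i=n^{\delta^*-1+o(1)},
\qquad
q\triangleq\max\left\{\lambda,\;n^{-2/d}\right\}.
\end{equation}
Since $\delta^*<1$, we may assume that $n$ is large enough that $q\le1$.

\section{Preliminaries}

Equation~\ref{eqn:condition} is used only through the following comparison of exponents, which is checked in the appendix.

\begin{lemma}\label{lemma:q}
Under the hypotheses of Theorem~\ref{thm:main}, $q^{\binom d2}=o(p)$ and $nq^d=o(1)$.
\end{lemma}

\section{Outline}

Section~\ref{sec:prob} bounds the probability that a set of edges is covered by hyperedges none of which covers too many of them. Section~\ref{sec:proof} applies this bound to a clique and to a star, which proves the theorem.

\section{Probabilities of Covering Events on $\psi$}\label{sec:prob}

A set $u\subset[n]$ with $|u|\ge2$ lies in at most $n^{d_i-|u|}$ sets of size $d_i$. Equation~\ref{eqn:q} gives $\lambda\le q$ and $1/n\le q^{d/2}$, so
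\begin{equation}\label{eqn:codegree}
\sum_{h\supset u}\pi_h\;\le\;\lambda\,n^{-(|u|-2)}\;\le\;q^{1+\frac d2(|u|-2)}.
\end{equation}
The last exponent is the number of edges that such a hyperedge can pay for.

\begin{lemma}[Covering by Light Hyperedges]\label{lemma:light}
Let $V\subset[n]$ and $E\subset\binom V2$. For $h\subset[n]$, let $e(h)$ be the number of edges of $E$ contained in $h$, and call $h$ \emph{light} if
\[
1\le e(h)\le 1+\frac d2\left(|h\cap V|-2\right).
\]
Then
\[
\P\left(\text{every edge of $E$ lies in a light hyperedge of $\rH$}\right)\le\exp\left(2^{|V|}\right)q^{|E|}.
\]
\end{lemma}

\begin{proof}
On this event, $X\triangleq\sum_{h\text{ light}}e(h)\mathbf 1\{h\in\rH\}$ is at least $|E|$. Since $q\le1$, Markov's inequality and independence give
\[
\P(X\ge|E|)\le q^{|E|}\,\E\left[q^{-X}\right]
\le q^{|E|}\prod_{h\text{ light}}\left(1+\pi_hq^{-e(h)}\right)
\le q^{|E|}\exp\Bigg(\sum_{h\text{ light}}\pi_hq^{-e(h)}\Bigg).
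\]
Group the terms of the last sum by $u=h\cap V$. Lightness gives $|u|\ge2$ and $q^{-e(h)}\le q^{-1-\frac d2(|u|-2)}$, so by Equation~\ref{eqn:codegree} each group sums to at most $1$. There are at most $2^{|V|}$ groups.
\end{proof}

\section{Proof of the Achievability Result, Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Let $S=[d]$. By symmetry,
\[
\E\left[\left|\rH_j\triangle\widehat{\rH}_j\right|\right]
=\binom nd\left[\P\big(S\in\widehat{\rH}_j\setminus\rH_j\big)+\P\big(S\in\rH_j\setminus\widehat{\rH}_j\big)\right].
\]
As $\E[|\rH_j|]=\binom nd p$, we must show that both probabilities are $o(p)$.

\emph{False positives.} Suppose $S\in\widehat{\rH}_j\setminus\rH_j$. Then no hyperedge contains $S$, because $S$ is not itself a hyperedge and a larger hyperedge would be a larger clique. Take $V=S$ and $E=\binom S2$. Every edge of $E$ lies in some hyperedge $h$, and $s=|h\cap V|$ satisfies $2\le s\le d-1$. Hence
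\[
e(h)=\binom s2=1+\frac{s+1}{2}(s-2)\le1+\frac d2(s-2),
\]
so $h$ is light. By Lemmas~\ref{lemma:light} and~\ref{lemma:q},
\[
\P\big(S\in\widehat{\rH}_j\setminus\rH_j\big)\le\exp\left(2^d\right)q^{\binom d2}=o(p).
\]

\emph{False negatives.} For $v\notin S$, let $A_v$ be the event that $v$ is adjacent in $\psi$ to every vertex of $S$. If $S\in\rH_j\setminus\widehat{\rH}_j$, then $S$ is a clique that is not maximal, so some $A_v$ occurs. To bound $\P(A_v)$, take $V=S\cup\{v\}$ and $E=\{\{v,w\}:w\in S\}$. A hyperedge $h$ that contains an edge of $E$ contains $v$, so with $s=|h\cap V|\ge2$,
\[
e(h)=s-1\le1+\frac d2(s-2),
\]
and $h$ is light. Lemma~\ref{lemma:light} gives $\P(A_v)\le\exp(2^{d+1})q^d$. The event $A_v$ depends only on the hyperedges containing $v$, so it is independent of $\{S\in\rH_j\}$. By a union bound over $v$ and Lemma~\ref{lemma:q},
\[
\P\big(S\in\rH_j\setminus\widehat{\rH}_j\big)\le p\cdot n\exp\left(2^{d+1}\right)q^d=o(p).\qedhere
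\]
\end{proof}

\begin{remark}
Our bound on false positives has exponent $\max\{1-d,\binom d2(\delta^*-1)\}$, while the optimization in \cite[Lemma 6.1]{MG26} gives $\max\{d\delta^*-2d+3,\binom d2(\delta^*-1)\}$. The two agree when $\delta^*\ge\frac{d-2}{d}$. For smaller $\delta^*$ ours is weaker, but it equals $1-d$, which is already below the exponent $1-d+\delta_j$ of $p$. This is why the theorem does not require identifying the most likely cover.
\end{remark}

\section{Conclusion}

The achievability theorem of Morgan and Guo follows from one exponential moment bound, whose hypothesis is checked one hyperedge at a time. The argument also gives a bound for finite $n$. For arbitrary $p_1,\dots,p_k$ such that the number $q$ in Equation~\ref{eqn:q} is at most $1$, it shows that
\[
\E\left[\left|\rH_j\triangle\widehat{\rH}_j\right|\right]\le\exp\left(2^{d+1}\right)\binom nd\left(q^{\binom d2}+npq^d\right).
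\]

We leave two questions untouched.
\begin{enumerate}
\item The converse. Morgan and Guo conjecture that Equation~\ref{eqn:condition} is the optimal threshold when $j=k$. Our argument gives only upper bounds on the error.
\item Growing degrees. The constant above is doubly exponential in $d$, and we have not tried to optimize it. How fast can $d$ grow with $n$ before Algorithm~\ref{alg:main} fails?
\end{enumerate}

\appendix

\section{Postponed Proof}

\begin{proof}[Proof of Lemma~\ref{lemma:q}]
Subtracting $1$ from both sides of Equation~\ref{eqn:condition} and multiplying by $\binom d2$ gives $\binom d2(\delta^*-1)<1-d+\delta_j$, so $\lambda^{\binom d2}=o(p)$. Also $(n^{-2/d})^{\binom d2}=n^{1-d}=o(p)$, because $\delta_j>0$. This proves the first claim.

Since $\delta_j<1$ and $d\ge3$, we have $p\le n^{2-d}\le n^{-(d-1)/2}$ for large $n$. Thus $q^{\binom d2}=o(n^{-(d-1)/2})$, and raising this to the power $\frac{2}{d-1}$ gives $q^d=o(1/n)$.
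\end{proof}

\end{document}
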